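\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{proof}{Proof}
\newproof{mainproof}{Proof of Theorems 1 and 2}

\def\endzm{\hfill $\Box$ \bigskip}
\def\bo{\boldsymbol{o}}
\def\bq{\boldsymbol{q}}
\def\bs{\boldsymbol{s}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bI{\boldsymbol{I}}
\def\tM{\textbf{M$k$K}}

\begin{document}

\begin{frontmatter}

\title{A short analysis of the greedy algorithm for $k$-submodular maximization subject to a knapsack constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xiao, Liu, Zhou and Li showed that the greedy algorithm with partial enumeration maximizes a $k$-submodular function under a knapsack constraint within $\frac12(1-e^{-2})$ in the monotone case and $\frac13(1-e^{-3})$ in the non-monotone case.
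We prove both results with one telescoping sum and the classical exchange argument for the linear knapsack problem.
The proof gives the stronger ratios $\frac12$ and $\frac13$ for every enumeration size. Wang had obtained these ratios for size one by means of the multilinear extension.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $E$ be a set of $n$ elements, let $[k]=\{1,\dots,k\}$, and let $(k+1)^E$ be the family of tuples $\bx=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $E$. For two such tuples, $\bx\sqcap\by$ and $\bx\sqcup\by$ have $i$-th components
\[
X_i\cap Y_i \qquad\text{and}\qquad (X_i\cup Y_i)\setminus\bigcup_{l\ne i}(X_l\cup Y_l),
\]
respectively. We call $f:(k+1)^E\to\mathbb{R}_+$ \emph{$k$-submodular} when
\begin{equation}\label{def}
f(\bx)+f(\by)\ \ge\ f(\bx\sqcup\by)+f(\bx\sqcap\by)\qquad\text{for all }\bx,\by.
\end{equation}
Write $\bx\preceq\by$ when $X_i\subseteq Y_i$ for all $i$, and call $f$ \emph{monotone} when $\bx\preceq\by$ implies $f(\bx)\le f(\by)$. The support of $\bx$ is $P(\bx)=X_1\cup\dots\cup X_k$.

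Given costs $c_e\ge0$ and a budget $L\ge0$, the problem \tM{} is
\[
\max_{\bx\in(k+1)^E} f(\bx)\quad\text{s.t.}\quad c(P(\bx)):=\sum_{e\in P(\bx)}c_e\le L .
\]
A typical instance is to spend a fixed budget on sites, each of which receives one of $k$ kinds of sensor.

\textbf{Our contributions.}
Xiao, Liu, Zhou and Li~\cite{XLZL} analyzed the algorithm that tries every feasible solution with $w$ elements and completes it greedily. They proved the ratio $\frac12(1-e^{-2})$ for monotone $f$ with $w=4$, and $\frac13(1-e^{-3})$ for non-monotone $f$ with $w=7$. We give a short proof that the same algorithm has ratios $\frac12$ and $\frac13$ for every $w\ge1$, which contains both of their theorems. As in their proof, the non-monotone case needs $k\ge2$ (see Remark~\ref{rem}).

The ratios $\frac12$ and $\frac13$ are due to Wang~\cite{W} for $w=1$; our contribution is the argument. Assign to each element, as a fixed profit, its marginal gain at the moment when the algorithm examines it. The run is then a run of the ordinary greedy algorithm on a \emph{linear} knapsack instance. It therefore collects as much profit as the optimal support, up to one element (Lemma~\ref{knap}). A telescoping sum, in which costs play no part, converts profits into values of $f$ (Lemma~\ref{tele}). The enumerated solution pays for the missing element. Everything is derived from~(\ref{def}).

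\textbf{Related work.}
Without constraints, Ward and \v{Z}ivn\'y~\cite{WZ} proved the greedy ratios $\frac12$ and $\frac13$ by turning an optimal solution into the greedy one, an element at a time. This device also underlies~\cite{ITY,OY,XLZL}, and Lemma~\ref{tele} is a version of it. For monotone functions, a ratio of $\frac{k+1}{2k}+\varepsilon$ requires exponentially many queries~\cite{ITY}.

For a linear objective under a knapsack constraint, the density rule goes back to Dantzig~\cite{D}, and Lemma~\ref{knap} is its standard analysis. Tang, Wang and Chan~\cite{TWC} adapted Sviridenko's algorithm for submodular functions~\cite{S} to monotone \tM. Their analysis and that of~\cite{XLZL} bound the distance to the optimum at every iteration, split the costs into units, and solve the resulting recurrence with an inequality of Wolsey~\cite{Wo}. The proof of~\cite[Lemma~5]{XLZL} gives away one marginal gain whenever the greedy element lies outside the optimal support. Those gains are enough to pay for all but one of the optimal elements that the algorithm misses, which is why we need no recurrence.

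Zhou, Huang and Wang~\cite{ZHW} reached $\frac12-\varepsilon$ and $\frac13-\varepsilon$ with a continuous algorithm. The closest work to ours, and the simplest earlier proof we know, is that of Wang~\cite{W}. It moves from the optimum to the greedy solution along a path of fractional solutions, removing and inserting elements at rates $1/c_e$ in a coordinated order. It compares derivatives of the multilinear extension along this path and integrates them. This settles the case of two solutions of equal cost, and a further lemma treats unequal costs. We take from~\cite{W} the choice of starting with the most valuable element of the optimum. Since we compare costs only once, after telescoping, we need neither the extension, nor the coordinated path, nor the reduction to equal costs.

More recently, Chen et al.~\cite{CCG} obtained the ratio $\frac12$ for non-monotone \tM{} with a different, randomized algorithm, and this was extended to several budgets in~\cite{CGJY}. These papers use one-step estimates of the same kind as those in Lemma~\ref{tele}, and combine them through a potential that depends on the remaining budget.

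\section{Preliminaries}
Let $\bx_e$ be the index $i$ with $e\in X_i$, or $0$ if there is none. Let $\bI_{[e,i]}$ be the tuple whose only element is $e$, with index $i$. For $e\notin P(\bx)$, the marginal gain is $\Delta_{e,i}f(\bx)=f(\bx\sqcup\bI_{[e,i]})-f(\bx)$. To treat the two cases together, put
\[
\beta=\begin{cases}0,&\text{if $f$ is monotone},\\ 1,&\text{if $f$ is non-monotone and $k\ge2$}.\end{cases}
\]
The next lemma collects standard facts~\cite{WZ}.

\begin{lemma}\label{basic}
Let $\bx\preceq\by$, $e\notin P(\by)$ and $v=\max_{i\in[k]}\Delta_{e,i}f(\bx)$. Then $v\ge0$, and
\[
-\beta v\ \le\ \Delta_{e,i}f(\by)\ \le\ \Delta_{e,i}f(\bx)\qquad\text{for all } i\in[k].
\]
\end{lemma}
\begin{proof}
The upper bound is~(\ref{def}) applied to $\bx\sqcup\bI_{[e,i]}$ and $\by$. If $f$ is monotone, the other claims are immediate. Otherwise take $i'\ne i$. Applied to $\by\sqcup\bI_{[e,i]}$ and $\by\sqcup\bI_{[e,i']}$, both $\sqcup$ and $\sqcap$ give $\by$. So~(\ref{def}) and the upper bound yield $v\ge\Delta_{e,i}f(\by)\ge-\Delta_{e,i'}f(\by)\ge-v$.
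\endzm
\end{proof}

\section{The greedy algorithm for \tM}
Algorithm~\ref{greedy} is the algorithm of~\cite{XLZL}, with any fixed integer $w\ge1$. In Line~4 an element of cost zero has density $+\infty$, and $i^j$ is always an index of largest gain for $e^j$. Ties are broken arbitrarily.

\begin{algorithm}[htb]
\caption{Greedy with partial enumeration~\cite{XLZL}}\label{greedy}
\textbf{Input:} An instance $(E,c,f,L)$ of \tM{} and an integer $w\ge1$; put $m=n-w$.\\
\textbf{Output:} A feasible solution $\bs$.
\begin{algorithmic}[1]
\STATE $\bs\gets$ a best feasible solution with at most $w-1$ elements
\FOR{each feasible $\bs^0$ with $|P(\bs^0)|=w$}
  \FOR{$j=1,\dots,m$}
    \STATE choose $[e^j,i^j]$ maximizing $\Delta_{e,i}f(\bs^{j-1})/c_e$ over $i\in[k]$ and $e\notin P(\bs^0)\cup\{e^1,\dots,e^{j-1}\}$
    \STATE $\bs^j\gets\bs^{j-1}\sqcup\bI_{[e^j,i^j]}$ if $c(P(\bs^{j-1}))+c_{e^j}\le L$, and $\bs^j\gets\bs^{j-1}$ otherwise
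  \ENDFOR
  \STATE $\bs\gets$ the better of $\bs$ and $\bs^m$
\ENDFOR
\STATE \textbf{return} $\bs$
\end{algorithmic}
\end{algorithm}

Fix an optimal solution $\bo$. If $|P(\bo)|<w$, Line~1 already finds an optimum. So assume $|P(\bo)|\ge w$, and consider the run of Lines 3--6 from some $\bs^0\preceq\bo$. Define
\[
S=\{j\in[m]: e^j\in P(\bs^m)\},\qquad O=\{j\in[m]: e^j\in P(\bo)\}.
\]
Give iteration $j$ the cost $c_j=c_{e^j}$ and the \emph{profit} $v_j=\Delta_{e^j,i^j}f(\bs^{j-1})$, whether or not $e^j$ is accepted. For $J\subseteq[m]$, let $c(J)$ and $v(J)$ be the corresponding sums. Then
\begin{equation}\label{facts}
v_j\ge0,\qquad v(S)=f(\bs^m)-f(\bs^0),\qquad \frac{v_1}{c_1}\ge\dots\ge\frac{v_m}{c_m}.
\end{equation}
The first fact is in Lemma~\ref{basic}, and the second adds up the accepted gains. The third holds because $[e^{j+1},i^{j+1}]$ was a candidate in iteration $j$, when its gain was at least $v_{j+1}$ by Lemma~\ref{basic}.

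For $j\in O$, let $u_j=\Delta_{e^j,\bo_{e^j}}f(\bs^{j-1})$ be the gain of $e^j$ with the index it has in $\bo$. By the choice of $i^j$, we have $u_j\le v_j$.

\begin{lemma}\label{tele}
$f(\bo)-f(\bs^m)\le\sum_{j\in O}u_j+\beta v(S)$.
\end{lemma}
\begin{proof}
Let $\bo^j$ agree with $\bs^m$ on $e^1,\dots,e^j$ and with $\bo$ elsewhere. Then $\bo^0=\bo$, and $\bo^m=\bs^m$ because $\bs^0\preceq\bo$. Deleting $e^j$, where present, from $\bo^{j-1}$ and from $\bo^j$ leaves the same tuple $\by^j$, and $\bs^{j-1}\preceq\by^j$. Lemma~\ref{basic} gives
\begin{align*}
f(\bo^{j-1})-f(\by^j)&\le u_j &&\text{if } j\in O,\\
f(\by^j)-f(\bo^j)&\le\beta v_j &&\text{if } j\in S.
\end{align*}
The first difference is zero if $j\notin O$, and the second is zero if $j\notin S$. Now sum both differences over $j\in[m]$.
\endzm
\end{proof}

The budget enters through the next lemma, whose proof involves only costs and profits.

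\begin{lemma}\label{knap}
If $O\not\subseteq S$ and $p=\min(O\setminus S)$, then $v(O\setminus\{p\})\le v(S)$.
\end{lemma}
\begin{proof}
Put $A=\{j\in S:j<p\}$ and $B=O\setminus\{p\}$. Since $\bo$ is feasible and $e^p$ was rejected, we have $c_p>0$ and
\[
c(B)\ \le\ L-c(P(\bs^0))-c_p\ <\ c(A).
\]
The members of $A$ are smaller than $p$, and those of $B\setminus A$ are larger than $p$ by its minimality. With $\theta=v_p/c_p\ge0$, it follows from~(\ref{facts}) that
\[
v(B\setminus A)\ \le\ \theta\,c(B\setminus A)\ \le\ \theta\,c(A\setminus B)\ \le\ v(A\setminus B).
\]
Hence $v(B)\le v(A)\le v(S)$.
\endzm
\end{proof}

A suitable choice of $\bs^0$ now gives both results.

\begin{theorem}\label{mon}
For monotone $f$ and any fixed $w\ge1$, Algorithm~\ref{greedy} is a $\frac12$-approximation for \tM{} and makes $O(n^{w+2}k^{w+1})$ queries.
\end{theorem}

\begin{theorem}\label{nonmon}
For non-monotone $f$, $k\ge2$ and any fixed $w\ge1$, Algorithm~\ref{greedy} is a $\frac13$-approximation for \tM{} and makes $O(n^{w+2}k^{w+1})$ queries.
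\end{theorem}

\begin{mainproof}
Lines 1 and 2 enumerate $O(n^wk^w)$ solutions, and a run has at most $n$ iterations of $O(nk)$ queries each. This gives the query bound.

Let $\bq$ maximize $f$ among the one-element tuples $\bq\preceq\bo$, and take any $\bs^0$ with $w$ elements and $\bq\preceq\bs^0\preceq\bo$. Then $f(\bq)\le f(\bs^0)$. Indeed, deleting $P(\bs^0)\setminus P(\bq)$ from $\bo$ leaves a feasible $\bz$ with $\bs^0\sqcup\bz=\bo$ and $\bs^0\sqcap\bz=\bq$, so~(\ref{def}) gives $f(\bs^0)-f(\bq)\ge f(\bo)-f(\bz)\ge0$. By Lemma~\ref{basic} with $\bx$ empty, and since $f\ge0$,
\[
u_j\ \le\ f(\bI_{[e^j,\bo_{e^j}]})\ \le\ f(\bq)\ \le\ f(\bs^0)\qquad\text{for all } j\in O.
\]
Using this for $j=p$, and $u_j\le v_j$ with Lemma~\ref{knap} for the other terms, we get
\[
\sum_{j\in O}u_j\ \le\ f(\bs^0)+v(S)\ =\ f(\bs^m).
\]
If $O\subseteq S$, this bound follows directly from $u_j\le v_j$. Finally $v(S)\le f(\bs^m)$, so Lemma~\ref{tele} yields
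\[
f(\bo)\ \le\ (2+\beta)f(\bs^m)\ \le\ (2+\beta)f(\bs).
\]
\endzm
\end{mainproof}

With $w=4$, Theorem~\ref{mon} gives the ratio $\frac12>\frac12(1-e^{-2})$ in $O(n^6k^5)$ queries. With $w=7$, Theorem~\ref{nonmon} gives the ratio $\frac13>\frac13(1-e^{-3})$ in $O(n^9k^8)$ queries. This proves Theorems 1 and 2 of~\cite{XLZL}. The case $w=1$ is the main theorem of~\cite{W}.

\begin{rmk}\label{rem}
We have made two conventions of~\cite{XLZL} explicit. First, Line~1 is printed there with exactly $w-1$ elements, but the analysis there uses it for all sizes up to $w-1$. Second, the non-monotone analysis there uses two distinct indices, so it assumes $k\ge2$. This assumption cannot be dropped. For $k=1$, unit costs, $L=n$ and $f(X)=|X|(n-|X|)$, every greedy run ends at $f(E)=0$. The output is then worth at most $(w-1)n$, while the optimum is $\lfloor n^2/4\rfloor$.
\end{rmk}

\end{document}
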